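# PRALINE: Certifying Near-Gaussian Differential Privacy with Linear Noise from Few Shared Coins

Claude

*Autonomous unpublished manuscript*

## Abstract

A party that claims to add differential privacy (DP) noise can prove it by committing to fair coins and showing that the noise was derived from them. Linear derivations need no further proof. However, the standard linear sampler, the Binomial mechanism, spends $4\sigma^2$ coins per coordinate to reach variance $\sigma^2$. Efficient protocols therefore use lookup tables and comparisons.

We show that these nonlinear steps are asymptotically unnecessary once coordinates share their coins. Consider an integer query of $L_2$ sensitivity $\Delta$, with $\varepsilon\le1$, $\delta\le\varepsilon/10$, a fixed $\eta>0$, and dimension $d\ge C_\eta\log^2(\Delta/\delta)$. Our mechanism PRALINE adds a public linear function of
$$\log_2(\Delta/\varepsilon)+O_\eta(\log\log(\Delta/\delta))$$
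fair coins per coordinate. It is $(\varepsilon,\delta)$-DP, and its variance is at most $1+\eta$ times that of the optimally calibrated Gaussian mechanism. The linear map is drawn once at random and is valid except with probability at most $\delta$.

The leading term is optimal for small $\delta$: any additive noise that protects all such queries needs $(1-2\delta/\varepsilon)\log_2(\Delta/\varepsilon)-5$ coins per coordinate. Sharing is essential, since samplers with disjoint coins need $\log_2(1/\delta)$. Our constants are large, and we claim no speedup at currently deployed parameters.

## 1 Introduction

Differential privacy [DMNS06] protects individuals only if the promised noise is really added. Certification protocols let an auditor check this without seeing the noise [BC23, BGKW24, PGL+26]. The prover and the auditor first toss coins whose outcomes are committed and known only to the prover. The prover then shows that the noise is a prescribed function of these coins. With linearly homomorphic commitments, the cost is governed by the number of coins and by the nonlinear part of that function.

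Existing samplers keep only one of these two costs small.

- *Linear samplers use many coins.* The Binomial mechanism [DKM+06, ASY+18] simply adds up coins, which is why it was adopted in [BC23, BGKW24]. It needs $4\sigma^2$ of them per coordinate.
- *Samplers with few coins are nonlinear.* NOISETTE [PGL+26] inverts a table of the cumulative distribution function. Each sample takes at least $\log_2(d\sigma/\delta)$ coins, two comparisons and a lookup. Rejection and biased-coin samplers [CsU19, WYF+23] evaluate nonlinear circuits.

The staircase sampler of NOISETTE combines the two styles. It looks up a bucket and then adds a uniform offset, and the offset is linear in its coins. This suggests the question we study: *can the table be removed, leaving only uniform offsets, without paying in coins or in accuracy?*

### 1.1 Contributions

We answer this question positively, up to a doubly logarithmic number of extra coins per coordinate. Table 1 compares the costs.

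**Linear Noise with a Near-Gaussian Privacy Profile.** For integer queries and a Gaussian scale $\sigma\ge1$, PRALINE matches the Gaussian privacy curve at every $\varepsilon$, up to an additive $e^\varepsilon\beta$ in $\delta$ and a factor $1+\eta$ in variance (Theorem 1). The number of coins per coordinate depends on $\beta$ only through $\log\log(1/\beta)$. The only nonlinear statement to be proved is that each coin is a bit.

**Privacy Without Statistical Closeness.** Table samplers inherit their privacy from an ideal distribution that they approximate in total variation. For linear samplers and the usual ideal distributions, this route costs $\Omega(1/\sqrt\delta)$ coins per coordinate (Theorem 3). We analyze our noise directly. The main step shows that a random projection of a cube hides every shift almost as well as a Gaussian, even when the dimension drops by only a constant factor.

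**Lower Bounds.** For small $\delta$, no additive noise improves on our leading term, however it is computed. No sampler with disjoint coins matches our dependence on $\delta$ (Theorem 2).

| Sampler | Coins per coordinate | Other nonlinear work |
|---|---|---|
| Binomial [BC23, BGKW24] | $4\sigma^2$ | none |
| NOISETTE-BASE [PGL+26] | $\ge\log_2(d\sigma/\delta)$ | two comparisons, one lookup |
| Any sampler with disjoint coins | $\ge\log_2(1/\delta)$ | arbitrary |
| Any additive noise | $\ge(1-\frac{2\delta}{\varepsilon})\log_2\frac{\Delta}{\varepsilon}-5$ | arbitrary |
| **PRALINE** | $\log_2\frac{\Delta}{\varepsilon}+O_\eta(\log\log\frac\Delta\delta)$ | **none** |

Table 1: Costs in the setting of Corollary 1. The Gaussian scale $\sigma$ is at most $\Delta\sqrt{2\ln(1.25/\delta)}/\varepsilon$.

## 2 Background

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbf 1$ for the all-ones vector, and $\partial_t$ for the derivative in direction $t$. A *test* is a function with values in $[0,1]$. The variable $W$ is standard normal, with density $\varphi$ and distribution function $\Phi$, and $\bar\Phi=1-\Phi$.

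The Gaussian isoperimetric function is $I=\varphi\circ\Phi^{-1}$. It is concave, symmetric about $1/2$, and zero at $0$ and $1$. For $\mu\ge0$ it satisfies the Legendre identities
$$\mu I(\alpha)=\inf_{y\in\mathbb R}\{\mathbb E(\mu W-y)_++y\alpha\},\qquad \mathbb E(\mu W-y)_+=\max_{\alpha\in[0,1]}\{\mu I(\alpha)-y\alpha\}.\tag{1}$$

**Differential Privacy.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal X)\in E]\le e^\varepsilon\Pr[\mathcal M(\mathcal X')\in E]+\delta$ for all events $E$ and neighboring datasets $\mathcal X,\mathcal X'$. We consider queries $f$ with values in $\mathbb Z^d$ and $L_2$ sensitivity at most $\Delta\ge1$. The exact privacy curve of the Gaussian mechanism with scale $\sigma$ is [BW18]
$$\delta_{\mathsf G}(\varepsilon,\mu)=\bar\Phi(\varepsilon/\mu-\mu/2)-e^\varepsilon\,\bar\Phi(\varepsilon/\mu+\mu/2),\qquad \mu=\Delta/\sigma .$$

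**Definition 1 (Linear Mechanism).** *A linear mechanism with $N$ coins outputs $f(\mathcal X)+Ab$, where $A\in\mathbb R^{d\times N}$ is public and $b$ is uniform on $\{-1,1\}^N$.*

**Zero-Knowledge Proofs.** We use a commit-and-prove functionality $\mathcal F_{\mathsf{ZK}}$ over a large prime field. We write $[\![x]\!]$ for a commitment to $x$. The parties can apply public linear maps to commitments without interaction.

## 3 Overview

Suppose an agency publishes a long vector of counts and an auditor must check the noise. If each count has its own coins, each needs $\log_2(1/\delta)$ of them. Otherwise the largest noise value is too likely, and it exposes a unit change in the count. This argument bounds the number of coins that *affect* a coordinate, and a coin may affect many coordinates. PRALINE groups the coordinates into blocks of logarithmic size and lets each block draw on a common pool.

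**Threat Model.** As in [PGL+26], the prover $\mathcal P$ holds a commitment to the true query result. Either $\mathcal P$ or the verifier $\mathcal V$ may be malicious, but they do not collude. The guarantee concerns the value to which $\mathcal P$ is bound, since $\mathcal P$ can always refuse to open it. We also assume that one public sign matrix is drawn honestly during setup.

We give the construction in § 4, its privacy analysis in § 5, and the lower bounds in § 6.

## 4 Certifying Linear Noise

Fix a target scale $\sigma\ge1$, an accuracy loss $\eta\in(0,1]$, and a slack $\beta\in(0,1)$. Let $C_0\ge1$ be the constant of Lemma 1 below, and set
$$\theta=\eta/40,\qquad r=\lceil C_0\theta^{-2}\rceil .$$
The block size $D$ is the least power of two with $D\ge\max\{2^{11},\,r,\,4\ln(\sigma\Delta/\beta)\}$. Put $n=rD$, so that $n\le D^2$.

Let $s\ge1$ be the least power of two with $s\sigma\ge D^{12}$. We add integer noise to $sf$ and divide the result by $s$. The remaining parameters are
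$$K=D^{10},\qquad m=\Big\lceil\frac{(1+12\theta)s\sigma}{K\sqrt{n/3}}\Big\rceil,\qquad \sigma_0=mK\sqrt{n/3},$$
and the power of two $w\in\big(\sigma_0/(2D^3),\ \sigma_0/D^3\big]$. Since $K\sqrt n\le D^{11}\le\theta s\sigma$,
$$(1+12\theta)s\sigma\le\sigma_0\le(1+13\theta)s\sigma.\tag{2}$$

### 4.1 Shared Digits and Offsets

Let $G\in\{-1,1\}^{D\times n}$ be public. The noise for one block is
$$\boxed{Z=mGu+v-v_0\mathbf 1,}\qquad v=(v_1,\dots,v_D).\tag{3}$$
The *digits* $u_1,\dots,u_n$ are uniform on the odd integers in $[-K,K]$. The *offsets* $v_0,\dots,v_D$ are uniform on $\{0,\dots,w-1\}$. All of them are independent. A digit has the form $\sum_k2^kb_k$, and $v_i-v_0$ has the form $\sum_k2^{k-1}(b_k-b'_k)$. Thus $Z$ is linear in its coins.

The three terms have different roles.

- The term $mGu$ replaces the table and carries almost all the variance. It uses only $O(r\log D)$ coins per coordinate.
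- The term $v$ fills the gaps of the coarse lattice, as a staircase offset does. It accounts for the leading $\log_2\sigma$ coins.
- The single shared offset $v_0$ smooths the staircase. It lets us compare the coarse noise with a continuous one accurately enough to control unit shifts.

### 4.2 Choosing the Public Matrix

Write $\Gamma=G/\sqrt n$. Its columns $\gamma_j$ have norm $r^{-1/2}\le\theta$. For $x\in[-1,1]^n$ define
$$\omega_j=\tfrac32(1-x_j^2),\qquad M(x)=\sum_{j=1}^n\omega_j\gamma_j\gamma_j^{\mathsf T}.$$

**Definition 2 (Good Matrix).** *$G$ is good if $\|\Gamma\Gamma^{\mathsf T}\|\le1+\theta$ and, for $x$ uniform on $[-1,1]^n$,*
$$\Pr[\lambda_{\min}(M(x))<1-\theta]\le e^{-D}.$$

**Lemma 1.** *For a sufficiently large absolute constant $C_0$, a uniformly random $G$ is good with probability at least $1-e^{-D}$.*

The proof is in Appendix A. One good matrix serves all blocks and all executions.

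### 4.3 PRALINE Protocol Design

We use $\lceil d/D\rceil$ independent blocks and discard surplus coordinates. Figure 1 gives the protocol. Its coin toss is the standard one, also used in [BC23, BGKW24, PGL+26].

> **Protocol $\Pi_{\mathsf{linear}}$**
>
> **Input:** $[\![f(\mathcal X)]\!]$ and the public parameters.
>
> 1. $\mathcal P$ commits to a uniform $b'\in\{-1,1\}^N$ and proves $(b'_j)^2=1$ for all $j$.
> 2. $\mathcal V$ sends a uniform $b''\in\{-1,1\}^N$. Both parties set $[\![b_j]\!]=b''_j[\![b'_j]\!]$.
> 3. Both parties compute $[\![sf(\mathcal X)+Z]\!]$ locally, using (3) in each block.
>
> **Output:** $\mathcal P$ opens this vector, and $\mathcal V$ divides it by $s$.

Figure 1: The PRALINE protocol. The field is large enough to avoid wrap-around.

**Complexity Analysis.** The protocol has $N$ commitments and $N$ bit checks. The local work is $O(n)$ linear operations per coordinate. In multiparty computation over a large field, the same map turns shared random bits into shared noise with no communication.

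**Security Analysis.** In the $\mathcal F_{\mathsf{ZK}}$-hybrid model, a corrupted prover is bound to $b'\in\{-1,1\}^N$ before it sees $b''$, so $b$ is uniform. If the prover is honest, $b$ is uniform and independent of the verifier's view before the opening. In both cases the committed value has exactly the distribution analyzed next.

**Theorem 1 (DP Guarantee of PRALINE).** *Let $\sigma,\Delta\ge1$, $\eta\in(0,1]$ and $\beta\in(0,1)$, so that $D=O(\eta^{-2}+\log(\sigma\Delta/\beta))$. If $G$ is good, then PRALINE is a linear mechanism with the following properties.*

1. *For every integer query of $L_2$ sensitivity at most $\Delta$ and every $\varepsilon\ge0$, it is*
$$\big(\varepsilon,\ \delta_{\mathsf G}(\varepsilon,\Delta/\sigma)+e^\varepsilon\beta\big)\text{-DP}.$$
2. *Its noise has mean zero and covariance at most $(1+\eta)\sigma^2$ in every direction.*
3. *It uses $N\le(d+D)\big(\log_2\sigma+O(\eta^{-2}\log D)\big)$ coins.*

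Since the noise is a weighted sum of coins, it is also subgaussian with variance proxy $(1+\eta)\sigma^2$.

**Corollary 1.** *Let $\eta,\varepsilon\in(0,1]$, $0<\delta\le\varepsilon/10$ and $d\ge C_\eta\log^2(\Delta/\delta)$. Let $\sigma_*$ be the least scale at which the Gaussian mechanism is $(\varepsilon,\delta)$-DP for sensitivity $\Delta$. With suitable parameters, and except with probability at most $\delta$ over $G$, PRALINE is $(\varepsilon,\delta)$-DP for all integer queries of $L_2$ sensitivity at most $\Delta$. It has variance at most $(1+\eta)\sigma_*^2$ in every direction, and*
$$N/d\le\log_2(\Delta/\varepsilon)+O_\eta(\log\log(\Delta/\delta)).$$

Both results are proved in Appendix E. They cover fixed-point queries after rescaling. Real-valued queries must first be quantized, and we do not count the cost of that step.

## 5 Privacy Analysis

Suppose a test accepts Gaussian noise with probability $\alpha$. When the noise is shifted in direction $t$, this probability grows at rate at most $(\|t\|/\sigma)I(\alpha)$. We prove the same rate bound for $Z$, up to a small additive error, and then integrate it.

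### 5.1 Projections of a Cube

We start with a bound for sums of signs. Its leading constant must be $1$, so a comparison up to a constant factor would not suffice.

**Lemma 2 (Sums of Signs).** *For $c\in\mathbb R^n$, a uniform $b\in\{-1,1\}^n$ and any test $\psi$,*
$$\mathbb E[\psi(b)\langle c,b\rangle]\le(\|c\|+\|c\|_\infty)\,I(\mathbb E\psi(b)).$$

Next we replace the digits by continuous uniform variables.

**Lemma 3 (Projected Cube).** *Let $G$ be good and let $x$ be uniform on $[-1,1]^n$. For every $t\in\mathbb R^D$ and every continuously differentiable test $g$,*
$$\mathbb E[\partial_tg(\Gamma x)]\le\sqrt3\,(1+8\theta)\|t\|\,I(\mathbb Eg(\Gamma x))+e^{-D}\big(n\|t\|+\sup|\partial_tg|\big).$$

The factor $\sqrt3$ is the inverse standard deviation of $x_j$, so the main term is within $1+8\theta$ of the Gaussian rate.

To prove the lemma, we realize the shift $t$ by moving $x$ inside the cube, with each coordinate slowing down near the boundary. The velocity of this motion depends only on the magnitudes $|x_j|$. Given these magnitudes, its divergence is a sum of independent signs, and Lemma 2 applies. Both proofs are in Appendix B.

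### 5.2 From the Cube to Coins

Let $P$ be the probability mass function of one block $Z$, and write
$$\nabla_i^+P(z)=P(z+e_i)-P(z),\qquad\nabla_i^-P(z)=P(z)-P(z-e_i).$$

**Definition 3.** *Let $Q$ be a probability mass function and $\nu$ a real function on a lattice, both finitely supported. The pair $(Q,\nu)$ is $(\mu,\rho)$-controlled if every test $\psi$ satisfies*
$$\textstyle\sum_z\psi(z)\nu(z)\le\mu\,I\big(\sum_z\psi(z)Q(z)\big)+\rho.$$

**Lemma 4 (One Block).** *Let $G$ be good, $t\in\mathbb R^D$ and $\varsigma\in\{+,-\}^D$. Put $\nu=-\sum_it_i\nabla_i^{\varsigma_i}P$. Then $(P,\nu)$ is $\big(\|t\|/(s\sigma),\ 4e^{-D}\|t\|_1\big)$-controlled.*

The difficulty is that $\nabla_iP/P$ is typically of order $1/\sigma_0$, which can be far below the error caused by the coarse digits. The offsets resolve this. Differencing removes $v_i$ and contributes a factor $1/w$. Thanks to $v_0$, the remaining offsets still fill a $D$-dimensional parallelepiped, and this averages out the coarse lattice. Appendix C gives the proof.

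### 5.3 From Rates to Privacy

**Lemma 5 (Products).** *If $(Q_k,\nu_k)$ is $(\mu_k,\rho_k)$-controlled for $k=1,2$, then $(Q_1\otimes Q_2,\ \nu_1\otimes Q_2+Q_1\otimes\nu_2)$ is $\big(\sqrt{\mu_1^2+\mu_2^2},\ \rho_1+\rho_2\big)$-controlled.*

**Lemma 6 (Integration).** *Let $Z$ have a finitely supported mass function $Q$ on $\mathbb Z^d$. Let $t\in\mathbb Z^d$ and $\mu>0$. Suppose $(Q,-\sum_it_i\nabla_i^{\varsigma_i}Q)$ is $(\mu,\rho)$-controlled for every $\varsigma\in\{+,-\}^d$. Then for all events $E$ and all $\varepsilon\ge0$,*
$$\Pr[Z+t\in E]\le e^\varepsilon\Pr[Z\in E]+\delta_{\mathsf G}(\varepsilon,\mu)+e^\varepsilon\rho.$$

A path of unit steps from $0$ to $t$ would pay for $\|t\|_1$. We instead follow the straight segment and round it to the lattice at random. Both lemmas are proved in Appendix D.

## 6 Lower Bounds

**Theorem 2 (Number of Coins).** *Let $0<\varepsilon\le1$, $0<\delta\le\varepsilon/2$ and $\Delta\ge1$. Let $Z\in\mathbb R^d$ be any function of $N$ fair coins. Suppose that adding $Z$ is $(\varepsilon,\delta)$-DP for all integer queries of $L_2$ sensitivity at most $\Delta$. Then:*

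1. *$N/d\ge(1-2\delta/\varepsilon)\log_2(\Delta/\varepsilon)-5$.*
2. *If the coordinates of $Z$ depend on disjoint sets of coins, then $N/d\ge\log_2(1/\delta)$.*

When $(\delta/\varepsilon)\log(\Delta/\varepsilon)=O(1)$, Corollary 1 is therefore optimal up to an additive $O_\eta(\log\log(\Delta/\delta))$.

The next result explains why we could not argue through statistical closeness.

**Theorem 3 (Linear Noise Is Far from Ideal Noise).** *Let $N\ge d$. Let $Y\in\mathbb R^d$ have i.i.d. coordinates with mean $0$, variance $1$, $\mathbb EY_1^4\ge3-d/N$ and $\mathbb EY_1^8\le B$. For every $A\in\mathbb R^{d\times N}$,*
$$\mathrm{TV}(Ab,Y)\ge c_B\,(d/N)^2,$$
*where $c_B>0$ depends only on $B$.*

After normalization, the kurtosis condition holds for Skellam and discrete Laplace noise. It also holds for the discrete Gaussian unless $N/d$ is exponential in $\sigma^2$. Both theorems are proved in Appendix F.

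## 7 Related Work

**Certified and Secure Sampling.** The closest works are the certified Binomial mechanisms [BC23, BGKW24] and NOISETTE [PGL+26], whose staircase offsets we retain. NOISETTE supports general noise distributions and is fast in practice, whereas we address only the Gaussian privacy curve.

In multiparty computation, Eriguchi et al. [EIKN22] generate Binomial noise without interaction, and Kii et al. [KIM25] add several draws from a small table. Champion et al. [CsU19] obtain a doubly logarithmic dependence on the statistical error by batching biased coins, using nonlinear circuits. Fu and Wang [FW26] attack samplers whose scaled noise misses lattice points, which would happen in (3) without the offsets. To our knowledge, no earlier linear mechanism attains the Gaussian curve with a number of coins close to the entropy bound.

**Randomness Complexity.** Canonne, Su and Vadhan [CSV25], Ghentiyala et al. [GKKM26], and Kalinin and Pagh [KP26] use far fewer secret bits than additive noise allows. Their mechanisms round or sample in a data-dependent way. They are not linear, and Theorem 2 does not apply to them.

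**Gaussian Behavior of Other Noise.** Dong, Su and Zhang [DSZ21] prove asymptotically Gaussian privacy for certain log-concave noises in most shift directions. Certification needs every direction. Ghazi et al. [GHKM23] prove privacy for projections of a sphere, where an explicit density is available.

Several of our tools come from probability theory. Bounding the Fisher information of a marginal through a vector field is due to Ball, Barthe and Naor [BBN03]. Weights that vanish at the boundary are standard in Malliavin calculus [BBM07]. Lemma 2 uses the zero-bias identity [GR97], and gradient bounds in terms of $I$ go back to Bakry and Ledoux [BL96].

## 8 Conclusion

For high-dimensional integer queries, near-Gaussian privacy can be certified with bit checks alone, using nearly the fewest coins that any additive noise can use. Three limitations remain.

- We have not implemented the protocol, and the constants are far too large for, say, $\delta=10^{-6}$. Our cost model also treats additions as free, which is false for commitments over $\mathbb F_2$.
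- We know no explicit good matrix and no efficient test of goodness.
- We do not know whether linear mechanisms need the $\log\log(1/\delta)$ term, which dominates when $\Delta/\varepsilon$ is constant.

## A Proof of Lemma 1

We use [Ver18, Theorem 4.6.1]. Let $y_1,\dots,y_n\in\mathbb R^D$ be independent, centered and isotropic, with subgaussian norms bounded by an absolute constant. Then, with probability at least $1-2e^{-a^2}$,
$$\Big\|\frac1n\sum_jy_jy_j^{\mathsf T}-\mathrm{Id}\Big\|\le C\max\{\kappa,\kappa^2\},\qquad\kappa=\frac{\sqrt D+a}{\sqrt n}.$$
For $a^2=3D$ and large $C_0$, the right side is at most $\theta$.

Apply this to the columns $G_j$ of $G$. Apply it also to the vectors $\sqrt{\omega_j}\,G_j$ with $x$ uniform, which are isotropic because $\mathbb E\omega_j=1$. The first condition of Definition 2 fails with probability at most $2e^{-3D}$. By Markov's inequality over $G$, the second fails with probability at most $2e^{-2D}$. The sum is below $e^{-D}$. ∎

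## B Proofs of Lemmas 2 and 3

Write $R\preceq R'$ if $\mathbb E(R-y)_+\le\mathbb E(R'-y)_+$ for all real $y$. This order is preserved by adding an independent variable to both sides.

**Proof of Lemma 2.** *1) Absorbing one sign.* Let $R=W+c_1b_1$, and let $U$ be uniform on $[-1,1]$. Integration by parts gives, for bounded smooth $g$ with bounded derivative,
$$\mathbb E[Rg(R)]=\mathbb Eg'(R)+c_1^2\,\mathbb Eg'(W+c_1U).$$
The density of $W+c_1U$ at $y$ is at most $\varphi(y)\cosh(c_1y)$. The density of $R$ equals $\varphi(y)\cosh(c_1y)e^{-c_1^2/2}$. Hence, for nondecreasing $g$,
$$\mathbb E[Rg(R)]\le\kappa\,\mathbb Eg'(R),\qquad\kappa=1+c_1^2e^{c_1^2/2}.$$

Let $F$ be smooth and convex with bounded first and second derivatives. Put $R_\lambda=\sqrt\lambda R+\sqrt{(1-\lambda)\kappa}\,W'$, with $W'$ an independent standard normal. Then
$$\frac{d}{d\lambda}\mathbb EF(R_\lambda)=\frac{\mathbb E[RF'(R_\lambda)]}{2\sqrt\lambda}-\frac\kappa2\,\mathbb EF''(R_\lambda)\le0.$$
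Approximating $(\cdot-y)_+$ by such functions gives $R\preceq\sqrt\kappa\,W$. After rescaling, for every $a>0$,
$$aW+c_1b_1\preceq\big(a^2+c_1^2e^{c_1^2/(2a^2)}\big)^{1/2}W.\tag{4}$$

*2) Absorbing all signs.* Assume $c\ne0$ and put $a_0^2=\|c\|\,\|c\|_\infty$. By Jensen's inequality, $\langle c,b\rangle\preceq a_0W+\langle c,b\rangle$. Apply (4) to each sign in turn. The current scale $a$ is always at least $a_0$, so
$$e^{c_j^2/(2a^2)}\le e^{\|c\|_\infty/(2\|c\|)}\le1+\|c\|_\infty/\|c\|.$$
The final variance is thus at most $\|c\|^2+2\|c\|\,\|c\|_\infty$. This gives $\langle c,b\rangle\preceq(\|c\|+\|c\|_\infty)W$.

Finally, $\mathbb E[\psi\langle c,b\rangle]\le\mathbb E(\langle c,b\rangle-y)_++y\,\mathbb E\psi$ for every $y$. The lemma follows from (1). ∎

**Proof of Lemma 3.** *1) The vector field.* Where $\lambda_{\min}(M(x))\ge1-2\theta$, define
$$\zeta_j=\gamma_j^{\mathsf T}M^{-1}t,\qquad V_j=\omega_j\zeta_j,\qquad\ell_j=\omega_j\gamma_j^{\mathsf T}M^{-1}\gamma_j\in[0,1].\tag{5}$$
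Then $\Gamma V=t$, and $V_j=0$ when $x_j=\pm1$. Since $\partial_jM^{-1}=3x_jM^{-1}\gamma_j\gamma_j^{\mathsf T}M^{-1}$, we obtain
$$-\operatorname{div}V=\sum_j3x_j(1-\ell_j)\zeta_j=\sum_jc_j\operatorname{sign}(x_j),\qquad c_j=3|x_j|(1-\ell_j)\zeta_j.$$

The vector $c$ depends only on $|x|=(|x_1|,\dots,|x_n|)$. The positive semidefinite matrix
$$\sum_jx_j^2\gamma_j\gamma_j^{\mathsf T}=\Gamma\Gamma^{\mathsf T}-\tfrac23M$$
has norm at most $1+\theta-\frac23(1-2\theta)=(1+7\theta)/3$. Also $\|M^{-1}t\|\le\|t\|/(1-2\theta)$ and $\|\gamma_j\|\le\theta\le1/40$. Therefore
$$\|c\|+\|c\|_\infty\le\frac{\sqrt{3(1+7\theta)}+3\theta}{1-2\theta}\,\|t\|\le\sqrt3\,(1+8\theta)\|t\|.\tag{6}$$

*2) The cutoff.* Let $\chi(x)$ be $(\lambda_{\min}(M(x))-1+2\theta)/\theta$, clipped to $[0,1]$. It is Lipschitz and depends only on $|x|$. Since $G$ is good, $\Pr[\chi\ne1]\le e^{-D}$.

Almost everywhere, $|\partial_j\chi|\le3\|\gamma_j\|^2/\theta\le3\theta$. Where $V$ is defined, $|V_j|\le2\theta\|t\|$. Hence $|V\cdot\nabla\chi|\le n\|t\|$. This term vanishes almost everywhere on $\{\chi=0\}\cup\{\chi=1\}$.

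*3) Integration by parts.* Extend $\chi V$ by zero. It is Lipschitz on the cube and has no normal component on the boundary. Since $\Gamma V=t$,
$$\mathbb E[\chi\,\partial_tg(\Gamma x)]=\mathbb E\big[\chi V\cdot\nabla_x(g(\Gamma x))\big]=-\mathbb E[g(\Gamma x)\,\chi\operatorname{div}V]-\mathbb E[g(\Gamma x)\,V\cdot\nabla\chi].$$
The last term is at most $e^{-D}n\|t\|$ in absolute value.

For the first term, condition on $|x|$. The signs of $x$ are then independent and uniform. Lemma 2 and (6) bound the conditional expectation by
$$\sqrt3(1+8\theta)\|t\|\;I\big(\mathbb E[\,g(\Gamma x)\mid|x|\,]\big).$$
Average over $|x|$ using the concavity of $I$. Then add $\mathbb E[(1-\chi)\partial_tg(\Gamma x)]\le e^{-D}\sup|\partial_tg|$. ∎

## C Proof of Lemma 4

**Parameters.** Put $h=2mn+5$ and $\tau=32hD/w$. We have $mn=\sigma_0\sqrt{3n}/K$, so $h\le7mn\le13\sigma_0D^{-9}$. With $w>\sigma_0/(2D^3)$ this gives $\tau\le832D^{-5}$. Using $D\ge2^{11}$, $D\ge\theta^{-2}$, $n\le D^2$ and $w\le\sigma_0/D^3$, we get
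$$\tau\le\theta,\qquad\frac{\tau\sqrt D}{w}\le\frac{1664D^{-3/2}}{\sigma_0}\le\frac\theta{\sigma_0},\qquad3w\sqrt D\le\frac{\sigma_0}{2n}.\tag{7}$$
In particular $2h+1\le w$.

**Continuous counterpart.** Let $x_j=(u_j+\xi_j)/K$, with independent $\xi_j$ uniform on $[-1,1]$. Then $x$ is uniform on the cube. Set
$$Y=mGu,\qquad X=mKGx=\sqrt3\,\sigma_0\Gamma x,$$
so that $\|X-Y\|_\infty\le mn$. Let $q$ be the density of $X$ and $\mathcal Z$ its convex support. Goodness implies that $\Gamma$ has full rank, so $q$ exists.

Let $O=\tilde v-\tilde v_0\mathbf 1$, where $\tilde v_0,\dots,\tilde v_D$ are independent and uniform on $[0,w]$. Let $p$ be the density of $X+O$.

*1) The noise lies deep inside $\mathcal Z$.* Let $\Omega$ be the set of $z\in\mathbb Z^D$ such that $\mathcal Z$ contains the Euclidean ball of radius $\sigma_0$ around $z$.

Suppose $\lambda_{\min}(M(x))\ge1-\theta$. For any vector $t'$ with $\|t'\|\le1$, the field (5) built from $t'$ satisfies
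$$|V_j|\le3(1-|x_j|)\,\theta/(1-\theta)\le1-|x_j|.$$
So $x+V$ lies in the cube, and $\Gamma(x+V)=\Gamma x+t'$. Thus $\mathcal Z$ contains the ball of radius $\sqrt3\sigma_0$ around $X$. By (7), $\|Z-X\|+1\le3w\sqrt D\le\sigma_0/2$. It follows that
$$\Pr[Z\text{ and all }Z\pm e_i\text{ lie in }\Omega]\ge1-e^{-D}.\tag{8}$$

*2) The density is flat near $\Omega$.* Brunn's principle [Gar02] says that the $k$-th root of the volume of parallel $k$-dimensional sections of a convex body is concave on its support. Hence $q^{1/(n-D)}$ is concave on $\mathcal Z$.

Let $z\in\Omega$ and $\|y-z\|\le\kappa\sigma_0$, with $\kappa=1/(2n)$. The points $z_\pm=z\pm(y-z)/\kappa$ lie in $\mathcal Z$, and
$$y=(1-\kappa)z+\kappa z_+,\qquad z=\frac{y+\kappa z_-}{1+\kappa}.$$
Concavity and nonnegativity give $(1-\kappa)^n\le q(y)/q(z)\le(1+\kappa)^n$. By (7),
$$q(z)/2\le q(y)\le2q(z)\qquad\text{whenever }z\in\Omega\text{ and }\|y-z\|_\infty\le3w.\tag{9}$$

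*3) Removing one offset.* Let $P_i$ be the mass function of $Z-v_ie_i$, and $p_i$ the density of $X+O-\tilde v_ie_i$. Then
$$P(z)=\frac1w\sum_{k=0}^{w-1}P_i(z-ke_i),\qquad p(y)=\frac1w\int_0^wp_i(y-ae_i)\,da,\tag{10}$$
$$\nabla_i^-P(z)=\frac{P_i(z)-P_i(z-we_i)}w,\qquad\partial_ip(y)=\frac{p_i(y)-p_i(y-we_i)}w.\tag{11}$$
Also $\nabla_i^+P(z)=\nabla_i^-P(z+e_i)$.

Define the linear map $L_i$ by $(L_iy)_i=-y_i$ and $(L_iy)_j=y_j-y_i$ for $j\ne i$. It is an integer involution that at most doubles the $\ell_\infty$ norm. The remaining offsets are the image of a cube under $L_i$. So for integer $y$ and real $y'$,
$$P_i(y)=w^{-D}\Pr\big[L_i(y-Y)\in[0,w-1]^D\big],$$
$$p_i(y')=w^{-D}\Pr\big[L_i(y'-X)\in[0,w]^D\big].$$
In particular, $p_i$ is continuous and $p$ is continuously differentiable.

Fix $z\in\Omega$, and suppose $\|y-y'\|_\infty\le2$ and $\|y'-z\|_\infty\le w+1$. The two random vectors above differ by at most $h-1$ in each coordinate. The two events can therefore disagree only if
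$$L_i(y'-X)\in[-h,w+h]^D\setminus[h,w-h]^D.$$
This confines $X$ to a set of volume at most
$$w^D\cdot\frac{4hD}{w}\,e^{2hD/w}\le w^D\cdot\frac{8hD}{w}.$$
That set lies within $\ell_\infty$ distance $2w+2h+1\le3w$ of $z$. By (9),
$$|P_i(y)-p_i(y')|\le\tau q(z)/2.$$

Now let $z'\in z+[-\frac12,\frac12)^D$. Since $\|O\|_\infty\le w$, (9) gives $p(z')\ge q(z)/2$. Substituting into (10) and (11), we obtain
$$|P(z)-p(z')|\le\tau p(z'),\qquad|\nabla_i^\pm P(z)-\partial_ip(z')|\le\frac{2\tau}w\,p(z').\tag{12}$$

*4) The rate bound.* Let $\psi$ be a test and $\alpha=\sum\psi P$. Since $\sum\nu=0$ and $I$ is symmetric, replacing $(\psi,t)$ by $(1-\psi,-t)$ leaves the claim unchanged. So assume $\alpha\le1/2$.

Let $\bar\psi$ equal $\psi(z)$ on the unit cell of each $z\in\Omega$, and $0$ elsewhere. Put $\bar\alpha=\int\bar\psi p$. By (8) and (12),
$$\sum\psi\nu\le-\int\bar\psi\,\partial_tp+\frac{2\tau}w\|t\|_1\bar\alpha+2e^{-D}\|t\|_1,\qquad\bar\alpha\le\frac\alpha{1-\tau}.$$

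Let $g(y)=\mathbb E\bar\psi(y+O)$. As in (11), $g$ is continuously differentiable with $|\partial_ig|\le1/w\le1$. Moreover, $\mathbb Eg(X)=\bar\alpha$ and $-\int\bar\psi\,\partial_tp=\mathbb E\partial_tg(X)$. Apply Lemma 3 to $g(\sqrt3\sigma_0\,\cdot)$ in direction $t/(\sqrt3\sigma_0)$. Using $\sigma_0\ge n$, $\|t\|_1\le\sqrt D\|t\|$ and (7), we get
$$\sum\psi\nu\le\frac{\|t\|}{\sigma_0}\big((1+8\theta)I(\bar\alpha)+2\theta\bar\alpha\big)+4e^{-D}\|t\|_1.$$

We have $I(\bar\alpha)\le I(\alpha)/(1-\tau)$. If $\bar\alpha\le\alpha$, this holds because $I$ increases on $[0,1/2]$. Otherwise it holds because $I(a)/a$ decreases. Concavity also gives $\alpha\le\sqrt{\pi/2}\,I(\alpha)$. The bracket is therefore at most
$$\frac{1+10.52\,\theta}{1-\theta}\,I(\alpha)\le(1+12\theta)I(\alpha).$$
The lemma now follows from (2). ∎

## D Proofs of Lemmas 5 and 6

**Proof of Lemma 5.** By (1), the pair $(Q,\nu)$ is $(\mu,\rho)$-controlled if and only if
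$$\sum_z(\nu(z)-yQ(z))_+\le\mathbb E(\mu W-y)_++\rho\qquad\text{for all }y\in\mathbb R.$$
Consider this sum for the product pair. Fix $z_2$ and sum over $z_1$. The result is at most
$$\mathbb E\big(\nu_2(z_2)-(y-\mu_1W_1)Q_2(z_2)\big)_++\rho_1Q_2(z_2),$$
where $W_1$ is standard normal. If $Q_2(z_2)>0$, this is the hypothesis for $k=1$ at threshold $y-\nu_2(z_2)/Q_2(z_2)$. If $Q_2(z_2)=0$, it holds with equality.

Now sum over $z_2$ and apply the hypothesis for $k=2$ at threshold $y-\mu_1W_1$. The total is at most $\mathbb E(\mu_1W_1+\mu_2W_2-y)_++\rho_1+\rho_2$, with $W_2$ an independent standard normal. ∎

**Proof of Lemma 6.** Let $\psi$ be the indicator of $E$, and put $g(k)=\mathbb E\psi(Z+k)$. For $\lambda\in[0,1]$, let $T$ have independent coordinates $T_i\in\{\lfloor\lambda t_i\rfloor,\lfloor\lambda t_i\rfloor+1\}$ with mean $\lambda t_i$. The function $F(\lambda)=\mathbb Eg(T)$ is continuous and piecewise polynomial, with $F(0)=g(0)$ and $F(1)=g(t)$.

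Outside finitely many points, $F'=\sum_it_i\,\mathbb E\,d_i$. Here $d_i$ is the increase in $g$ when $T_i$ moves from its lower to its upper value. In terms of the realized $T$,
$$d_i=-\sum_z\psi(z+T)\,\nabla_i^{\varsigma_i}Q(z),$$
where $\varsigma_i$ is $-$ if $T_i$ took its lower value and $+$ otherwise. Apply the hypothesis for each $T$, and then the concavity of $I$. This gives
$$F'\le\mu I(F)+\rho.$$

Put $y(\lambda)=\varepsilon/\mu+\mu/2-\mu\lambda$ and $H=F-\bar\Phi(y)$. The tangent to $I$ at $\bar\Phi(y)$ gives $I(F)\le\varphi(y)+yH$. Since $\frac{d}{d\lambda}\bar\Phi(y)=\mu\varphi(y)$, we obtain $H'\le\mu yH+\rho$.

Let $\Lambda(\lambda)=\int_0^\lambda\mu y=\varepsilon\lambda+\mu^2\lambda(1-\lambda)/2$, which is nonnegative. Then $(e^{-\Lambda}H)'\le\rho$, so $H(1)\le e^\varepsilon H(0)+e^\varepsilon\rho$. Substituting the definition of $H$ gives the claim. ∎

## E Proofs of Theorem 1 and Corollary 1

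**Proof of Theorem 1.** *Privacy.* Pad the query with zeros to a multiple of $D$ coordinates. Discarding those coordinates afterwards is post-processing.

Let $t$ be the difference of $sf$ on neighboring datasets. Then $\|t\|\le s\Delta$. Since $t/s$ is an integer vector, $\|t\|_1\le s\Delta^2$. By Lemmas 4 and 5, the hypothesis of Lemma 6 holds with
$$\mu=\Delta/\sigma,\qquad\rho=4e^{-D}s\Delta^2.$$
We have $4s\le4D^{12}\le e^{D/2}$ and $e^{-D/2}\le\beta/\Delta^2$. So $\rho\le\beta$, which proves item 1.

*Accuracy.* Each block is centered, with covariance
$$\tfrac13m^2(K^2-1)\,GG^{\mathsf T}+\tfrac1{12}(w^2-1)(\mathrm{Id}+\mathbf 1\mathbf 1^{\mathsf T}).$$
Its norm is at most $(1+\theta)\sigma_0^2+Dw^2\le(1+2\theta)\sigma_0^2$. By (2), the noise divided by $s$ has covariance norm at most
$$(1+2\theta)(1+13\theta)^2\sigma^2\le(1+\eta)\sigma^2.$$

*Coins.* Each block uses $10n\log_2D+(D+1)\log_2w$ coins. Since $w\le D^{12}\sigma$ and $D\ge\log_2\sigma$, this is at most
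$$D\big(\log_2\sigma+1+(10r+24)\log_2D\big).$$
There are at most $(d+D)/D$ blocks. ∎

**Proof of Corollary 1.** Put $\mu_*=\Delta/\sigma_*$. Since $\delta_{\mathsf G}(\varepsilon,1)\ge\delta_{\mathsf G}(1,1)>0.1\ge\delta$, we have $\mu_*\le1$ and $\sigma_*\ge1$.

Differentiating in $\mu$ shows that
$$\delta_{\mathsf G}(\varepsilon,\mu)=\int_0^\mu\varphi(\varepsilon/a-a/2)\,da.$$
The integrand is an increasing function of $a$ times $e^{-a^2/8}$, and the latter lies in $[1/2,1]$ for $a\le1$. Put $\eta'=\eta/7$ and $\mu=\mu_*/(1+\eta')$. Comparing the integrals over $[0,\mu]$ and $[\mu,\mu_*]$ gives
$$\delta\ge(1+\eta'/2)\,\delta_{\mathsf G}(\varepsilon,\mu),\qquad\text{so}\qquad\delta_{\mathsf G}(\varepsilon,\mu)\le(1-\eta'/3)\delta.$$

Apply Theorem 1 with scale $\sigma=(1+\eta')\sigma_*$, accuracy loss $\eta'$ and slack $\beta=\eta'\delta/9$. The mechanism is $(\varepsilon,\delta)$-DP, and its variance is at most $(1+\eta')^3\sigma_*^2\le(1+\eta)\sigma_*^2$. By Lemma 1, $G$ is good except with probability $e^{-D}\le\delta$.

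Finally, $\sigma_*\le\Delta\sqrt{2\ln(1.25/\delta)}/\varepsilon$ by [DR14, Theorem A.1]. Hence $D$ and $\log\sigma$ are both $O_\eta(\log(\Delta/\delta))$. For large $C_\eta$ we then have $d\ge D\log_2(2\sigma)$, and item 3 gives the stated bound on $N/d$. ∎

## F Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Put $J=\lfloor\Delta\rfloor\lfloor1/\varepsilon\rfloor\ge\Delta/(4\varepsilon)$, and fix a coordinate $i$. For integers $0\le a<J$, group privacy over at most $\lfloor1/\varepsilon\rfloor$ steps gives
$$\Pr[Z\in E]\le e\Pr[Z+ae_i\in E]+2\delta/\varepsilon.$$

For $z$ in the support of $Z$, let $\pi(z)=\Pr[Z_i=z_i\mid Z_{-i}=z_{-i}]$. Let $E_y=\{z:J\pi(z)>2^y\}$. Every line parallel to $e_i$ contains at most $J2^{-y}$ points of $E_y$. Averaging over $a$ therefore gives
$$\Pr[Z\in E_y]\le e2^{-y}+2\delta/\varepsilon.$$
Integrating over $0\le y\le\log_2J$, and capping the first term at $1$, yields
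$$\mathbb E\log_2(J\pi(Z))\le2\log_2e+(2\delta/\varepsilon)\log_2J.$$
So the conditional entropy satisfies $H(Z_i\mid Z_{-i})\ge(1-2\delta/\varepsilon)\log_2J-3$. Item 1 follows from $N\ge H(Z)\ge\sum_iH(Z_i\mid Z_{-i})$.

For item 2, suppose $Z_i$ depends on $k$ coins. It attains its maximum $z^*$ with probability at least $2^{-k}$. The event that the $i$-th coordinate exceeds $z^*$ is impossible for $Z$, and has probability at least $2^{-k}$ for $Z+e_i$. Hence $k\ge\log_2(1/\delta)$. ∎

**Proof of Theorem 3.** Let $\kappa=\mathrm{TV}(Ab,Y)$. We may assume that $\kappa$ is smaller than a constant depending on $B$. All implied constants below depend only on $B$.

Let $F$ be a linear form, or a function $\|\cdot\|^2-a$ with $a$ constant. Both $F(Ab)$ and $F(Y)$ have $L^4$ norm at most a constant times their $L^2$ norm. For $F(Ab)$, this is Bonami's lemma: a polynomial of degree $k$ in fair signs has $L^4$ norm at most $3^{k/2}$ times its $L^2$ norm [O'D14, Chapter 9]. For $F(Y)$, it follows by expanding the fourth moment of a sum of independent variables, using $\mathbb EY_1^8\le B$ and $\operatorname{Var}(Y_1^2)\ge1$.

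Couple $Ab$ and $Y$ so that they differ with probability $\kappa$. The Cauchy–Schwarz inequality then gives
$$\mathbb EF(Ab)^2=(1\pm O(\sqrt\kappa))\,\mathbb EF(Y)^2.$$
Taking $F$ linear shows that all eigenvalues of $AA^{\mathsf T}$ are $1\pm O(\sqrt\kappa)$.

Now take $F=\|\cdot\|^2-\operatorname{tr}AA^{\mathsf T}$. On one side, $\mathbb EF(Y)^2\ge\operatorname{Var}\|Y\|^2\ge2d-d^2/N$. On the other, writing $A_j$ for the columns of $A$,
$$\begin{aligned}\mathbb EF(Ab)^2&=2\|AA^{\mathsf T}\|_F^2-2\sum_j\|A_j\|^4\\&\le2\|AA^{\mathsf T}\|_F^2-\frac{2(\operatorname{tr}AA^{\mathsf T})^2}N\le2d-\frac{2d^2}N+O(\sqrt\kappa\,d).\end{aligned}$$
Comparing the two sides gives $d/N=O(\sqrt\kappa)$. ∎
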